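# NONLINEAR $N$-TERM APPROXIMATION BY REFINABLE FUNCTIONS WITHOUT COLORINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of Brudnyĭ's Jackson inequality for $N$-term approximation in $L_q$ of functions in $B_p^s(\varphi)$, where $0<p<q\le\infty$, $s/n=1/p-1/q$, and $p\le 1$ if $q=\infty$. Here $\varphi$ is a bounded, compactly supported, stable refinable function with a finite mask and an arbitrary expanding integer dilation. The colorability hypothesis of the original theorem is not needed. The constant is independent of $q$ if $p\le1$; for $p>1$ we show that it cannot be independent of the exponents.

*2020 Mathematics Subject Classification.* 41A63, 41A30, 41A46.

*Key words and phrases.* Refinable function, expanding matrix, $N$-term approximation, weighted tree.

## §1. INTRODUCTION

A basic task of nonlinear approximation is to replace an infinite expansion over a library of simple functions by a sum of $N$ of them, with an error reflecting the sparsity of the expansion; see the survey [D]. We consider the library
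$$\varphi_{jk}(x):=\varphi(A^jx-k),\qquad j\in\mathbb Z,\ k\in\mathbb Z^n,$$
generated by a bounded, compactly supported, stable refinable function $\varphi$ with a finite mask. The space $B_p^s(\varphi)$ consists of the functions $\sum c_{jk}\varphi_{jk}$ whose $L_q$-normalized coefficients lie in $\ell_p$. Here $0<p<q\le\infty$, $\frac sn=\frac1p-\frac1q$, and $p\le1$ if $q=\infty$. The main theorem of Brudnyĭ's paper [B, Theorem 3.1] provides, for such a function $f$, an $N$-term combination $f_N$ with
$$\|f-f_N\|_q\le CN^{-\frac sn}\|f\|_{B_p^s(\varphi)},$$
under the additional hypothesis that $\varphi$ is *colorable*. Roughly, this means that the supports of the $\varphi_{jk}$ can be enclosed in self-affine sets that fall into finitely many classes, any two sets of one class being nested or essentially disjoint. Colorability is verified in [B] for certain classes of dilations and masks, and is conjectured there to hold always.

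For the dilation $x\mapsto2x$, estimates of this kind go back to DeVore, Jawerth, and Popov [DJP] ($q<\infty$), to DeVore, Petrushev, and Yu [DPY] ($q=\infty$), and, for $B$-splines, to Brudnyĭ and Irodova [BI]. For a fixed $q<\infty$ it is now well known that keeping the largest terms suffices. The difficulty lies in the uniform norm, where many small terms of different levels can accumulate at one point. In [DPY] and [B] this is handled by coloring the supports and cutting the resulting trees into paths. Another route is the "push-the-error" algorithm, analyzed by Karaivanov, Petrushev, and Sharpley [KPS] and, for general multiresolution frameworks, by Dahmen and Petrushev [DP]. The analysis in [DP] rests on a quasi-semi-additivity property of the number of terms needed for a given accuracy, and it gives more than a Jackson inequality.

Our proof makes no attempt to render the supports nested. We arrange the *indices* $(j,k)$ in a forest and mark $O(N)$ of them by rounding the weights of subtrees. Then we remove from each $\varphi_{jk}$ a bounded number of "holes", at most one for each neighbor of $(j,k)$. A one-paragraph argument (Lemma 5.1) shows that the total weight left above any point is $O(1/N)$, and this gives the theorem for all admissible $p$ and $q$ with the same construction. The colorings, the self-affine regions, the two reductions in [B, §5], the partitions in [B, §§6, 7], and the embedding theorem for approximation spaces all become unnecessary. No result of the papers cited is used in the proof.

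Several ingredients have earlier sources. The marked nodes are a weighted form of the $m$-critical vertices of Gazit, Miller, and Teng [GMT]. Related decompositions of trees appear in [B], and as dyadic rings in [CDPX]. Re-expanding a function at a finer level and keeping the terms near a chosen node is the device of [B, §6B], and it is also central to [KPS, DP]. The second half of Lemma 4.3 is Hedberg's trick [H]. What appears to be new is the use of several holes at once, together with Lemma 5.1.

Notation is fixed in §2, and the theorem is stated in §3. Three elementary lemmas occupy §4. The approximant is constructed in §5 and its error is estimated in §6. In §7 we discuss the constant.

## §2. PRELIMINARIES

**A. Refinable functions.** Let $A$ be an integer $(n\times n)$-matrix all of whose eigenvalues have modulus greater than 1; in particular, $|\det A|\ge2$. Let $\varphi:\mathbb R^n\to\mathbb R$ be a bounded, measurable, compactly supported function such that
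$$\varphi(x)=\sum_{d\in\mathbb Z^n}m(d)\,\varphi(Ax-d),\tag{2.1}$$
where the mask $m$ has finite support. Relations involving $\varphi$ are understood almost everywhere, and dependence of a constant on $\varphi$ includes dependence on $A$ and $m$.

The elements $\lambda=(j,k)$ of $\Lambda:=\mathbb Z\times\mathbb Z^n$ are called *nodes*, and $j$ is the *level* of $\lambda$. We write $\varphi_\lambda:=\varphi_{jk}$.

We assume that $\varphi$ is *stable* [B, Definition 2.13]. Only the uniform-norm case of this property is needed: there are $C_1,C_2>0$ such that
$$C_1\max_k|b_k|\le\Big\|\sum_kb_k\varphi(\cdot-k)\Big\|_\infty\le C_2\max_k|b_k|$$
for all finitely supported $(b_k)$. Put $\kappa:=C_2/C_1\ge1$. By a change of variables, for every $j$, every finitely supported $(b_k)$, and every $I\subset\mathbb Z^n$,
$$\Big\|\sum_{k\in I}b_k\varphi_{jk}\Big\|_\infty\le\kappa\Big\|\sum_{k\in\mathbb Z^n}b_k\varphi_{jk}\Big\|_\infty.\tag{2.2}$$

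**B. The spaces $B_p^s(\varphi)$.** Throughout the paper,
$$0<p<q\le\infty,\qquad\frac sn=\frac1p-\frac1q,\qquad p\le1\ \text{ if }\ q=\infty.\tag{2.3}$$
As in [B], the space $B_p^s(\varphi)$ is defined by the finiteness of
$$\|f\|_{B_p^s(\varphi)}:=\inf\Big\{\sum_\lambda\big(|\operatorname{supp}\varphi_\lambda|^{\frac1q}|c_\lambda|\big)^p\Big\}^{\frac1p}.\tag{2.4}$$
The infimum is over all expansions $f=\sum c_\lambda\varphi_\lambda$ converging in $L_p$, and $\operatorname{supp}\varphi:=\{\varphi\ne0\}$.

**C. A forest of nodes.** Fix a complete residue system $\mathcal D$ for $\mathbb Z^n/A\mathbb Z^n$. The *children* of $(j,k)$ are the nodes $(j+1,Ak+d)$, $d\in\mathcal D$. Every node has exactly one parent. Let $T_\lambda$ consist of $\lambda$ and all its descendants. Any two of the sets $T_\lambda$ are nested or disjoint.

The norm $\rho(x):=\sum_{i\ge0}|A^{-i}x|$ satisfies
$$\rho(A^{-1}x)=\rho(x)-|x|\le\theta\rho(x)$$
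with some $\theta<1$. Let $U:=\{\rho\le R\}$, where $R$ is so large that $\varphi$ vanishes outside $U$ and $\theta(R+\rho(d))\le R$ for all $d\in\mathcal D\cup\operatorname{supp}m$. Then $A^{-1}(U+d)\subset U$ for these $d$. The *balls*
$$U_\lambda=U_{jk}:=A^{-j}(U+k)$$
therefore satisfy $U_{j+1,Ak+d}\subset U_{jk}$ for the same $d$, and $\varphi_\lambda$ vanishes outside $U_\lambda$.

Taking $d\in\mathcal D$, we get
$$U_\nu\subset U_\lambda\quad\text{for }\nu\in T_\lambda.\tag{2.5}$$
For $\Omega\subset\mathbb R^n$, let $V_j(\Omega)$ be the linear span of the $\varphi_{jk}$, $k\in\mathbb Z^n$, with $U_{jk}\subset\Omega$. Since $\varphi_{jk}=\sum_dm(d)\varphi_{j+1,Ak+d}$ by (2.1), taking $d\in\operatorname{supp}m$ gives
$$V_j(\Omega)\subset V_{j+1}(\Omega).\tag{2.6}$$

Two nodes are *neighbors* if they have the same level and their balls intersect. Each node has $K:=\#(2U\cap\mathbb Z^n)$ neighbors, itself included. In particular, a point lies in at most $K$ balls of any one level.

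## §3. FORMULATION OF THE MAIN RESULT

**Theorem 3.1.** *Let $\varphi$ be a bounded, compactly supported, stable refinable function with a finite mask and an expanding integer dilation, and let $p,q,s$ satisfy (2.3). Then for every $f\in B_p^s(\varphi)$ and every integer $N\ge1$ there is a linear combination $f_N$ of at most $N$ functions $\varphi_\lambda$ such that*
$$\|f-f_N\|_q\le CN^{-\frac sn}\|f\|_{B_p^s(\varphi)}.\tag{3.1}$$
*If $p\le1$, then $C$ depends only on $\varphi$ and $p$. If $p>1$, one can take $C=C(\varphi)\,(q+\frac ns)$.*

*Remark 3.2.* This is [B, Theorem 3.1] without the colorability hypothesis. The constant in [B] is said to depend only on $\varphi$ and $\min(1,p)$. For $p\le1$ this is what we prove. For $p>1$ it cannot hold as written: the examples in §7 show that the best constant can be unbounded both as $q\to\infty$ and as $s\to0$.

## §4. AUXILIARY RESULTS

**A. Marked nodes.** For nonnegative weights $(w_\lambda)$ and $X\subset\Lambda$, put $w(X):=\sum_{\lambda\in X}w_\lambda$.

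**Lemma 4.1.** *Let $w$ be finitely supported with $w(\Lambda)\le1$, and let $\varepsilon>0$. There is a set $M$ of at most $2/\varepsilon$ nodes with the following property. For each $\lambda$ with $w(T_\lambda)\ge\varepsilon$, there is $\lambda^*\in M\cap T_\lambda$ such that*
$$w(T_\lambda\setminus T_{\lambda^*})<\varepsilon.$$

*Proof.* Put $r(\lambda):=\lfloor w(T_\lambda)/\varepsilon\rfloor$. Let $M$ be the set of nodes $\mu$ such that $r(\mu)\ge1$ and $r(\nu)<r(\mu)$ for all $\nu\in T_\mu\setminus\{\mu\}$. If $r(\lambda)\ge1$, take for $\lambda^*$ a node of the greatest level in $T_\lambda$ with $r(\lambda^*)=r(\lambda)$; it exists because $w$ is finitely supported. Then $\lambda^*\in M$ and $w(T_\lambda)-w(T_{\lambda^*})<\varepsilon$.

To count $M$, we show by induction on $r(\mu)$ that
$$\#(M\cap T_\mu)\le2r(\mu)-1,\qquad\mu\in M.$$
Let $\mu_1,\dots,\mu_l$ be the nodes of $M\cap T_\mu\setminus\{\mu\}$ having no ancestor in that set. Their subtrees are disjoint, so $\sum r(\mu_i)\le r(\mu)$; also $r(\mu_i)\le r(\mu)-1$. Hence
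$$\#(M\cap T_\mu)\le1+2\sum_{i=1}^lr(\mu_i)-l,$$
which is at most $2r(\mu)-1$ in each of the cases $l=0$, $l=1$, $l\ge2$.

Since $r\le1/\varepsilon$, the set $M$ is covered by the disjoint subtrees $T_\mu$ of those $\mu\in M$ that have no ancestor in $M$. Summing over them gives $\#M\le2/\varepsilon$. $\square$

**B. Cutting holes.**

**Lemma 4.2.** *Let $\mu_1,\dots,\mu_l$ be nodes whose levels are at least that of $\lambda$, and put $E:=U_\lambda\setminus\bigcup_iU_{\mu_i}$. There is a linear combination $g$ of the functions $\varphi_\nu$, with $\nu$ ranging over the neighbors of $\mu_1,\dots,\mu_l$, such that*
$$|\varphi_\lambda-g|\le\kappa^l\|\varphi\|_\infty\mathbf 1_E.$$

*Proof.* Number the nodes so that the levels $j_0,j_1,\dots,j_l$ of $\lambda,\mu_1,\dots,\mu_l$ are nondecreasing. Put $\Omega_0:=U_\lambda$ and $\Omega_i:=\Omega_{i-1}\setminus U_{\mu_i}$, and start with $h_0:=\varphi_\lambda\in V_{j_0}(\Omega_0)$.

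Suppose that $h_{i-1}\in V_{j_{i-1}}(\Omega_{i-1})$. By (2.6), it is a finite combination of functions $\varphi_\nu$ of level $j_i$ with $U_\nu\subset\Omega_{i-1}$. Delete the terms for which $\nu$ is a neighbor of $\mu_i$, and call the result $h_i$. Then $h_i\in V_{j_i}(\Omega_i)$, and $\|h_i\|_\infty\le\kappa\|h_{i-1}\|_\infty$ by (2.2).

Thus $h_l$ vanishes outside $\Omega_l=E$ and is bounded by $\kappa^l\|\varphi\|_\infty$. The function $g:=\varphi_\lambda-h_l$ is the sum of the deleted terms. $\square$

**C. An integral estimate.** From now on, the weights associated with coefficients $(c_\lambda)$ are
$$w_\lambda:=|c_\lambda|^p|U_\lambda|^{\frac pq}.\tag{4.1}$$

**Lemma 4.3.** *Suppose that $w(\Lambda)<\infty$ and that measurable sets $E_\lambda\subset U_\lambda$ satisfy $\sum w_\lambda\mathbf 1_{E_\lambda}\le\delta$ everywhere, where $\delta>0$. Then*
$$\Big\|\sum_\lambda|c_\lambda|\mathbf 1_{E_\lambda}\Big\|_q\le\gamma\,\delta^{\frac sn}\,w(\Lambda)^{\frac1q},$$
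*where $\gamma=1$ if $p\le1$, and $\gamma=2K(q+\frac ns)$ if $p>1$.*

*Proof.* Put $F:=\sum|c_\lambda|\mathbf 1_{E_\lambda}$. If $q=\infty$, then $p\le1$ and $F^p\le\sum w_\lambda\mathbf 1_{E_\lambda}\le\delta$, as required.

Let $q<\infty$, and put $G:=\sum w_\lambda|U_\lambda|^{-1}\mathbf 1_{E_\lambda}$. Since $\int G\le w(\Lambda)$, it suffices to show that $F\le\gamma\delta^{s/n}G^{1/q}$. For $p\le1$, Hölder's inequality gives
$$F^p\le\sum w_\lambda|U_\lambda|^{-\frac pq}\mathbf 1_{E_\lambda}\le\delta^{1-\frac pq}G^{\frac pq}.$$

For $p>1$, fix $x$; we may assume that $0<G(x)<\infty$. Let $v_j:=|U|\,|\det A|^{-j}$ be the volume of a ball of level $j$, and put $u_j:=G(x)v_j/\delta$. At most $K$ nodes $\lambda$ of level $j$ have $x\in E_\lambda$, and each of them satisfies $w_\lambda\le\min(\delta,G(x)v_j)$. Therefore
$$F(x)\le K\sum_j\min(\delta,G(x)v_j)^{\frac1p}v_j^{-\frac1q}=K\delta^{\frac sn}G(x)^{\frac1q}\sum_j\min\big(u_j^{-\frac1q},u_j^{\frac sn}\big).$$
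As $u_j/u_{j+1}\ge2$, the last sum is at most $(1-2^{-1/q})^{-1}+(1-2^{-s/n})^{-1}\le2(q+\frac ns)$. $\square$

## §5. APPROXIMATION ALGORITHM

The input is an integer $N\ge1$ and a finite sum $\sum c_\lambda\varphi_\lambda$ whose weights (4.1) satisfy $w(\Lambda)\le1$.

Apply Lemma 4.1 with $\varepsilon:=2K/N$. Call a node $\mu$ *heavy* if $w(T_\mu)\ge\varepsilon$, so that $\mu^*\in M$ is defined. Let $\Gamma$ be the set of all neighbors of the nodes of $M$. Then
$$\#\Gamma\le K\cdot\frac2\varepsilon=N.$$

For each node $\lambda$, put
$$E_\lambda:=U_\lambda\setminus\bigcup\{U_{\mu^*}:\mu\text{ is a heavy neighbor of }\lambda\}.$$
At most $K$ balls are removed, and their levels are at least that of $\lambda$. So Lemma 4.2 gives $g_\lambda\in\operatorname{span}\{\varphi_\nu:\nu\in\Gamma\}$ with
$$|\varphi_\lambda-g_\lambda|\le\kappa^K\|\varphi\|_\infty\mathbf 1_{E_\lambda}.\tag{5.1}$$
The output is
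$$f_N:=\sum_\lambda c_\lambda g_\lambda,\tag{5.2}$$
a linear combination of at most $N$ functions $\varphi_\nu$. Its error is controlled by the following fact.

**Lemma 5.1.** *For every $x\in\mathbb R^n$,*
$$\sum_\lambda w_\lambda\mathbf 1_{E_\lambda}(x)\le K\varepsilon.$$

*Proof.* Let $X$ be the finite set of nodes $\nu$ with $w_\nu>0$ and $x\in E_\nu$. We may assume that it is nonempty. Choose $\lambda\in X$ of the smallest level. Each $\nu\in X$ belongs to $T_\mu$ for some node $\mu$ of the same level as $\lambda$. By (2.5), $x\in U_\nu\subset U_\mu$; also $x\in U_\lambda$, so $\mu$ is a neighbor of $\lambda$. If $\mu$ is heavy, then $\nu\notin T_{\mu^*}$, since otherwise $x\in U_\nu\subset U_{\mu^*}$, contrary to $x\in E_\lambda$. Thus $X$ is covered by $K$ sets, one for each neighbor $\mu$ of $\lambda$: the set $T_\mu\setminus T_{\mu^*}$ if $\mu$ is heavy, and the set $T_\mu$ if it is not. Each of them has weight less than $\varepsilon$. $\square$

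## §6. PROOF OF THEOREM 3.1

Let $f=\sum c_\lambda\varphi_\lambda$ be an expansion for which the sum in (2.4) is finite. With the weights (4.1), the quantity under the infimum in (2.4) equals
$$\big(|\operatorname{supp}\varphi|/|U|\big)^{\frac1q}\,w(\Lambda)^{\frac1p}.$$
Lemma 4.3 with $E_\lambda=U_\lambda$ and $\delta=w(\Lambda)$ shows that the series converges absolutely almost everywhere, necessarily to $f$, and that
$$\|f\|_q\le\gamma\|\varphi\|_\infty\,w(\Lambda)^{\frac1p}.$$
The same estimate for the tails shows that the series converges to $f$ in $L_q$.

In particular, $f=0$ if $\|f\|_{B_p^s(\varphi)}=0$. Otherwise, choose an expansion that attains the infimum in (2.4) up to a factor of 2, and multiply $f$ by a constant so that $w(\Lambda)=1$. Then
$$1\le2\big(|U|/|\operatorname{supp}\varphi|\big)^{\frac1q}\|f\|_{B_p^s(\varphi)}.\tag{6.1}$$

Take a finite partial sum $f'$ with $\|f-f'\|_q\le N^{-s/n}$, and apply the algorithm of §5 to it. By (5.1) and (5.2), and then by Lemmas 5.1 and 4.3 with $\delta=K\varepsilon=2K^2/N$,
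$$\|f'-f_N\|_q\le\kappa^K\|\varphi\|_\infty\Big\|\sum|c_\lambda|\mathbf 1_{E_\lambda}\Big\|_q\le\kappa^K\|\varphi\|_\infty\,\gamma\Big(\frac{2K^2}N\Big)^{\frac sn},$$
where the sum runs over the terms of $f'$.

Since $\|\cdot\|_q^{\min(1,p)}$ is subadditive, these two bounds and (6.1) give (3.1). The constant has the stated form because $\frac sn$ and $\frac1q$ are both at most $\frac1p$. $\square$

## §7. CONCLUDING REMARKS

We justify Remark 3.2. In both examples $n=1$, $A=2$, $N=1$, $p>1$, and $\varphi=\mathbf 1_{[0,1)}$. This function is stable, and it is colorable by [B, Example 2.11].

**A. The constant as $q\to\infty$.** Let $p=2$ and $q=J$, where $J\ge4$ is even, and let $f:=\sum_{j=0}^{J-1}\varphi_{j0}$. Then $\|f\|_{B_p^s(\varphi)}\le\sqrt J$, and $f=i$ on $[2^{-i},2^{-i+1})$ for $1\le i\le J$. A one-term function $f_1$ takes only the value $0$ and one other value $c$. One of the numbers $J/2$ and $J$ is at distance at least $J/4$ from both $0$ and $c$. Hence
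$$\|f-f_1\|_q\ge\frac J4\,2^{-J/q}=\frac J8,$$
and the constant in (3.1) is at least $\sqrt q/8$.

**B. The constant as $s\to0$.** Let $q=2$ and $p=2(1-1/J)$, where $J\ge3$ is an integer, and let $f:=\mathbf 1_{[0,1)}-\mathbf 1_{[1,2)}$. A one-term function does not change sign, so $\|f-f_1\|_2\ge1$. On the other hand, at each level $j\ge0$ the function $f$ has an expansion with $2^{j+1}$ coefficients equal to $\pm1$. Averaging these expansions over $0\le j<J$ gives
$$\|f\|_{B_p^s(\varphi)}^p\le2J^{-p}\sum_{j=0}^{J-1}2^{j/J}\le4J^{1-p},$$
which tends to $0$ as $J\to\infty$.
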